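\documentclass[final,1p]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\begin{frontmatter}
\title{Singularly perturbed conic programs\\ and Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear program for a long-run average MDP is a singular limit of the linear programs for discounted MDPs. We determine how far this phenomenon extends in convex optimization. For any proper convex cone, we describe all limits of feasible sets of programs over that cone, with no rank, Slater or boundedness condition. A semialgebraic cone suffices for all of its own limiting programs if and only if it is homogeneous. For semidefinite programs we write down a limiting program explicitly, and we show that asymptotic feasibility is polynomial-time equivalent to ordinary feasibility. The results apply to constrained MDPs with convex action sets. With two independent small parameters, such an MDP may have no limiting semidefinite program.
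\end{abstract}
\end{frontmatter}

\section{Introduction}

Hordijk and Kallenberg \cite{HK} found a single linear program that solves a multi-chain Markov Decision Process (MDP) under the long-run average criterion. Altman conjectured that its relation to the linear program of the discounted MDP reflects a general property of singular perturbations. Avrachenkov, Filar, Gaitsgory and Stillman \cite{AFGS} confirmed this. They constructed a limiting program for perturbed linear programs that satisfy a boundedness condition, a rank condition and an extended Slater condition, and they verified these conditions for MDPs. Their work continues that of Pervozvanskii and Gaitsgori \cite{PG} and of Avrachenkov et al.\ \cite{ABFG}. A different approach, due to Jeroslow \cite{J} and applied to perturbed MDPs in \cite{AAF}, keeps the parameter and computes with rational functions.

Much less is known for convex programs that are not linear. For semidefinite programs (SDPs), Sekiguchi and Waki \cite{SW} give conditions under which the optimal value is continuous in the coefficient matrices. Tsuchiya et al.\ \cite{TLMO} study the limits produced by regularizing the objective and the right-hand side. It is also known that the nonnegative rank and the positive semidefinite rank of a matrix are lower semicontinuous \cite{BCR,FGPRT}. These works do not identify the classes of convex programs that contain their own singular limits, and they do not express the limit of a general perturbed SDP in terms of its data.

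In this paper we do both. Theorem \ref{T1} describes all limits of feasible sets over an arbitrary proper cone. It implies that linear, second-order cone, semidefinite and exponential cone programming are each closed under singular limits. Theorem \ref{T2} shows that, among semialgebraic cones, exactly the homogeneous ones suffice for their own limiting programs. Theorem \ref{T3} gives an explicit limiting program for every polynomially perturbed SDP. Theorem \ref{T4} reduces the semidefinite analogue of Jeroslow's asymptotic problem to an ordinary SDP in polynomial time. In the last section we apply these results to MDPs, and we find the number of independent small parameters at which limiting SDPs cease to exist.

\section{General perturbed conic programming problem}

Let $K$ be a \emph{proper} cone, that is, a closed convex cone that has interior points and contains no line. Its dual cone is denoted by $K^*$. For $\ve>0$ we study the problem
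\begin{equation}\label{P}
\begin{array}{c}
\max\ \ip{c(\ve)}{x}\\
\hbox{s.t. }\ E(\ve)x+A(\ve)z=b(\ve),\quad x\in\R^p,\ z\in K.
\end{array}
\end{equation}
The data are polynomials in $\ve$ of degree at most $d\ge1$. We write $A(\ve)=\sum_h\ve^hA^{(h)}$, and similarly for $E,b,c$. Let $\theta(\ve)$ be the set of feasible $x$, and let $F^*(\ve)\in[-\infty,\infty]$ be the supremum of the objective.

We write $S_j\to S$ if every point of $S$ is a limit of points $x_j\in S_j$, and every limit of such points along a subsequence belongs to $S$. If $K$ is semialgebraic, then $\ve\mapsto\dist(x,\theta(\ve))$ is monotone near $0$ for each $x$. Hence the limit
$$\theta_*:=\lim_{\ve\downarrow0}\theta(\ve)$$
exists, although it may be empty. By Wilkie's o-minimality theorem \cite{W}, the same is true if $K$ also has factors equal to the exponential cone
$$K_{\exp}=\cl\{(u,v,w):v>0,\ w\ge ve^{u/v}\}.$$

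\begin{definition}[\cite{AFGS}]
A vector $x$ is \emph{feasible limiting optimal} if $x\in\theta_*$ and $\ip{c^{(0)}}{x}=\lim_{\ve\downarrow0}F^*(\ve)$. A \emph{limiting program} is a program, independent of $\ve$, whose optimal solutions are feasible limiting optimal.
\end{definition}

Two of the assumptions of \cite{AFGS} will occasionally be mentioned.

\medskip\noindent{\bf Assumption $(H_0)$:} {\it For small $\ve>0$, the sets $\theta(\ve)$ are uniformly bounded.}

\medskip\noindent{\bf Assumption $(H_0^*)$:} {\it For small $\ve>0$, optimal vectors $x$ exist and are uniformly bounded.}

\medskip
Every $x\in\theta_*$ satisfies $\ip{c^{(0)}}{x}\le\liminf F^*(\ve)$, and cluster points of optimal vectors lie in $\theta_*$. So, under $(H_0^*)$,
\begin{equation}\label{val}
\lim_{\ve\downarrow0}F^*(\ve)=\max\{\ip{c^{(0)}}{x}:x\in\theta_*\},
\end{equation}
and the maximizers are exactly the feasible limiting optimal vectors. The task is therefore to describe $\theta_*$.

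\begin{definition}
A set is \emph{$K$-representable} if it has the form $\{x:(x,z)\in W\hbox{ for some }z\in K\}$, where $W$ is the solution set of a system of linear equations, not necessarily homogeneous.
\end{definition}

For a compact convex set $B$ put $\C(B)=\{(t,tu):t\ge0,\ u\in B\}$. A \emph{cross-section} of $K$ is a set $\{z\in K:\ip yz=1\}$ with $y\in\inte K^*$. A \emph{convex body} is a compact convex set with interior points.

\begin{definition}
A \emph{limit cone} of a proper cone $K\subset\R^n$ is a cone linearly isomorphic to $\C(B)$, where the convex body $B\subset\R^{n-1}$ is a Hausdorff limit of affine copies of cross-sections of $K$.
\end{definition}

Such limits were introduced in projective geometry by Benz\'ecri \cite{Be}. The next proof combines them with the slack factorizations of Yannakakis \cite{Y} and of Gouveia, Parrilo and Thomas \cite{GPT}. The idea of rescaling a factorization appears in \cite{BDP} for the semidefinite cone and in \cite{BPT} for more general cones. For orthants and semidefinite cones, the ``only if'' part below is a version for convex sets of the semicontinuity results in \cite{BCR,FGPRT}. What allows us to treat every cone is that the rescaling may change the cone.

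\begin{theorem}\label{T1}
Let $K=K_1\times\dots\times K_m$ be a product of proper cones. A nonempty closed set $S\subset\R^p$ is the limit of a sequence of $K$-representable sets if and only if it is representable over $K_1'\times\dots\times K_m'$, where each $K_i'$ is a limit cone of $K_i$.
\end{theorem}

\begin{proof}
Suppose that $S_j\to S$, where $S_j$ is represented by $W_j$. Then $S$ is convex, and we may assume that every $S_j$ is nonempty. Call $(x,z)\in W_j$ \emph{feasible} if $z\in K$. Choose a finite set $T_j$ of feasible pairs whose $x$-components form a $1/j$-net of $\{x\in S_j:\|x\|\le j\}$.

\emph{Step 1: valid inequalities.} Let $q_1,q_2,\dots$ be dense in $\R^p$, and let $\pi_j$ and $\pi$ be the nearest-point maps of $\cl S_j$ and $S$. Since $S_j\to S$, we have $\pi_j(q)\to\pi(q)$ for every $q$. Define affine functions
$$f_{lj}(x)=\kappa_l\ip{\pi_j(q_l)-q_l}{x-\pi_j(q_l)},$$
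with $\kappa_l>0$ so small that the coefficients of $f_{lj}$ are at most $2^{-l}$ in absolute value for all $j$. Then $\inf_{S_j}f_{lj}=0$, the limits $f_l=\lim_jf_{lj}$ exist, and
$$\sum_{l\le j}f_{lj}\to f:=\sum_lf_l.$$
Moreover,
\begin{equation}\label{Sineq}
S=\{x:f_l(x)\ge0\ \ \forall l\},
\end{equation}
because $f_l(x)<0$ when $x\notin S$ and $q_l$ is close enough to $x$.

\emph{Step 2: approximate multipliers.} Fix $j$ and $l$. Let $F$ be the smallest face of $K$ that contains all feasible $z$. Some feasible $z$ lies in the relative interior of $F$. Thus the Slater condition holds for the problem of minimizing $f_{lj}(x)$ over $W'=W_j\cap(\R^p\times\spn F)$ subject to $z\in F$. Hence there is $y\in F^*$ such that the infimum of $f_{lj}(x)-\ip yz$ over $W'$ is $0$. This function is affine, so it vanishes on $W'$.

Since $F=K\cap\spn F$, we have $F^*=\cl(K^*+F^\perp)$. As $T_j$ is finite, there is $y_{lj}\in\inte K^*$ with
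\begin{equation}\label{cert}
|f_{lj}(x)-\ip{y_{lj}}{z}|\le j^{-2}\qquad\forall(x,z)\in T_j.
\end{equation}

\emph{Step 3: change of coordinates.} Put $\bar y_j=\sum_{l\le j}y_{lj}\in\inte K^*$. Its $i$-th component defines a cross-section of $K_i$. By John's ellipsoid theorem, this cross-section has an affine copy $B_{ij}$ that contains the unit ball and lies in the ball of radius $\dim K_i$. These affine maps extend to a linear isomorphism $g_j$ with
$$g_jK=\prod_i\C(B_{ij}),\qquad \tau(g_jz)=\ip{\bar y_j}{z},$$
where $\tau$ is the sum of the first coordinates of the $m$ blocks.

For $j\ge l$, the linear functional $g_j^{-T}y_{lj}$ lies between $0$ and $\tau$ on $g_jK$. All the cones $g_jK$ contain one fixed cone with interior points, so these functionals are uniformly bounded. By the Blaschke selection theorem and a diagonal argument, we may assume that $B_{ij}\to B_i$ and $g_j^{-T}y_{lj}\to y_l$ for all $i$ and $l$. Put $K'=\prod_i\C(B_i)$. Its factors are limit cones of the $K_i$, and $y_l\in(K')^*$.

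\emph{Step 4: the representation.} We claim that
\begin{equation}\label{rep}
S=\{x:\ \exists z\in K',\ \ \tau(z)=f(x),\ \ \ip{y_l}{z}=f_l(x)\ \ \forall l\}.
\end{equation}
The right-hand side lies in $S$ by \eqref{Sineq}. Conversely, given $x\in S$, choose $(x_j,z_j)\in T_j$ with $x_j\to x$. Summing \eqref{cert} over $l\le j$ gives $\tau(g_jz_j)\to f(x)$. Since the $B_{ij}$ are uniformly bounded, so are the vectors $g_jz_j$. By \eqref{cert}, any of their cluster points satisfies the conditions in \eqref{rep}. Finitely many of the equations in \eqref{rep} imply the others, so $S$ is $K'$-representable.

\emph{Step 5: the converse.} Let $S$ be closed and representable over a product of limit cones $K_i'$. Apply Steps 1--4 to the constant sequence $S$. This gives a representation \eqref{rep} in which $\C(B_i)$ is a limit cone of $K_i'$. Every cross-section of $K_i'$ is a limit of affine copies of cross-sections of $K_i$, as one sees by cutting the approximating cones with the same hyperplane. Hence $B_i=\lim_jB_{ij}$ for some convex bodies with $\C(B_{ij})\cong K_i$. After dilations with ratios tending to $1$, we may assume that $B_{ij}\supset B_i$.

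Replacing $B_i$ by $B_{ij}$ in \eqref{rep} gives $K$-representable sets $S_j\supset S$. The equation $\tau(z)=f(x)$ keeps $z$ bounded when $x$ is bounded. So all limits of points of the $S_j$ lie in $S$, and $S_j\to S$.
\end{proof}

A proper cone is \emph{homogeneous} if its linear automorphisms act transitively on its interior. Orthants, Lorentz cones and semidefinite cones are homogeneous. A cone is homogeneous if and only if its dual is \cite{V}.

\begin{proposition}\label{cones}
Every limit cone of a homogeneous cone $K$ is isomorphic to $K$. Every limit cone of $K_{\exp}$ is isomorphic to $K_{\exp}$, to the three-dimensional Lorentz cone, or to $\R^3_+$.
\end{proposition}

\begin{proof}
Suppose that two sequences of affine copies of the same cross-sections converge to convex bodies. The affine maps relating them are then bounded, and so are their inverses. The two limits are therefore affinely equivalent. If $K$ is homogeneous, then so is $K^*$, and all cross-sections of $K$ are affinely equivalent. This proves the first assertion.

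The maps $(u,v,w)\mapsto(u+tv,v,e^tw)$ and the positive scalings preserve $K_{\exp}$. They bring any functional in $\inte K_{\exp}^*$ to the form $h+\beta v$, where $h=w-u-v$ and $\beta>0$. Rescale $h$ by $\beta$ and $u$ by some $\sigma>0$. The cross-section is then seen to be an affine copy of
$$\cl\{(u,v):\ 0<v<1,\ \ v\,\phi(\sigma u/v)/\beta\le1-v\},\qquad\phi(s)=e^s-1-s.$$
Along a subsequence, $\beta$ converges in $[0,\infty]$. A finite positive limit gives a cross-section of $K_{\exp}$. If $\beta\to0$, take $\sigma=\sqrt\beta$; the sets tend to the ellipse $u^2\le2v(1-v)$. If $\beta\to\infty$, take $\sigma=\beta$; the sets tend to the triangle $v\ge0$, $v-1\le u\le0$.
\end{proof}

\begin{corollary}\label{standard}
Let $K$ be a product of half-lines, Lorentz cones, semidefinite cones and exponential cones. Then $\theta_*$ is representable over the same product, except that some exponential cones may be replaced by three-dimensional Lorentz cones or orthants.
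\end{corollary}

The two replacement cones are themselves representable over products of exponential cones \cite{CS}. So exponential cone programming is also closed under singular limits. The next result says exactly when no change of cone is ever needed.

\begin{theorem}\label{T2}
For a proper semialgebraic cone $K\subset\R^n$ the following are equivalent.
\begin{enumerate}
\item[(i)] $K$ is homogeneous.
\item[(ii)] Every limit of $K$-representable sets is $K$-representable.
\item[(iii)] For every problem \eqref{P} that satisfies $(H_0)$, the set $\theta_*$ is $K$-representable.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{T1} and Proposition \ref{cones} show that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii), and assume $n\ge2$, since a half-line is homogeneous.

Let $\Omega=\inte K^*$ and let $G=\{a^T:a\in GL_n(\R),\ aK=K\}$ be the automorphism group of $K^*$. It is a closed semialgebraic subgroup of $GL_n(\R)$, and hence a Lie group with finitely many components. It acts properly on $\Omega$. Indeed, an element that sends $y$ to $y'$ maps the convex body $K^*\cap(y-K^*)$ onto $K^*\cap(y'-K^*)$. This bounds the element and its inverse when $y$ and $y'$ range over a compact subset of $\Omega$.

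\emph{Step 1: if a convex body $B\subset\R^{n-1}$ is $K$-representable, then $\C(B)\cong K$.} Since $B$ contains no line, the space $W$ in its representation is the graph of an affine map $T$ on an affine subspace $L\subset\R^n$, and $B=T(K\cap L)$. If $0\in L$, then $B$ is a translate of a cone, which is impossible. As $\dim B=n-1$, it follows that $L=\{z:\ip yz=1\}$ for some $y$, and that $T$ is a bijection. So $K\cap L$ is nonempty and bounded. Since $K$ is proper, this forces $y\in\Omega$. Thus $B$ is an affine copy of a cross-section of $K$.

\emph{Step 2: if $k_j\in GL_n(\R)$ and $k_jK\to K$, then for large $j$ we have $k_j=u_ja_j$ with $a_jK=K$ and $u_j\to I$.} Let $\mathcal I$ be the space of polynomials of degree at most $D$ that vanish on $\partial K$. As $\partial K$ is semialgebraic of dimension $n-1$, we can fix $D$ so that $\mathcal I\ne0$. The group $GL_n(\R)$ acts by substitution on the Grassmannian of subspaces of dimension $\dim\mathcal I$ in the space of polynomials of degree at most $D$.

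Every point of $\partial K$ is a limit of points of $\partial(k_jK)$. So every cluster point of the sequence $k_j\mathcal I$ is contained in $\mathcal I$, and hence equals $\mathcal I$. The orbit of $\mathcal I$ is semialgebraic. It is therefore locally closed at some point, and so at every point. By the open mapping theorem for transitive actions of $\sigma$-compact groups on locally compact spaces, the orbit map is open onto the orbit. Consequently $k_j=u_ja_j$ with $u_j\to I$ and $a_j\mathcal I=\mathcal I$.

The common zero set $Y$ of $\mathcal I$ is nowhere dense and contains $\partial K$. So $K$ is the closure of a union of components of $\R^n\setminus Y$. There are finitely many components, and $a_j$ permutes them. Thus $a_jK$ takes finitely many values. Since $a_jK=u_j^{-1}k_jK\to K$, we get $a_jK=K$ for large $j$.

\emph{Step 3: some compact subset of $\Omega$ meets every $G$-orbit.} Suppose not. Then for every $\ve>0$ some orbit misses
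$$Q_\ve=\{y\in\Omega:\|y\|\le1/\ve,\ \dist(y,\partial\Omega)\ge\ve\}.$$
By John's theorem there is an invertible matrix $g(\ve)$ whose first row $y(\ve)^T$ belongs to such an orbit and for which $g(\ve)K=\C(B(\ve))$, with $B(\ve)$ between the balls of radii $1$ and $n$. These conditions are semialgebraic, so $g$ can be chosen semialgebraic. Then $B(\ve)$ tends to a convex body $B$.

After $\ve$ is replaced by a suitable power of $\ve$, the matrix $g$ is a convergent Laurent series. A sufficiently long truncation $\tilde g$ satisfies $\tilde gg^{-1}\to I$. Hence the sets
$$\theta(\ve)=\{x:\ (1,x)=\tilde g(\ve)z\hbox{ for some }z\in K\}$$
satisfy $(H_0)$ and tend to $B$. Multiplying the equations by a power of $\ve$ puts them in the form \eqref{P}. By (iii) and Step 1, $\C(B)=hK$ for some $h\in GL_n(\R)$.

Take $\ve_j\downarrow0$. Step 2 gives $g(\ve_j)=hu_ja_j$ with $u_j\to I$ and $a_jK=K$. If $e$ is the first unit vector, then
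$$a_j^{-T}y(\ve_j)=u_j^Th^Te\to h^Te\in\Omega.$$
So the orbits of the points $y(\ve_j)$ all meet one compact subset of $\Omega$. This contradicts their choice.

\emph{Step 4: $G$ is transitive.} We use the following theorem of Abels \cite{Ab}. If a Lie group $G$ with finitely many components acts properly on a manifold, and $H$ is a maximal compact subgroup, then there is a continuous equivariant map from the manifold to $G/H$.

Averaging over $H$ gives a point $y_0\in\Omega$ fixed by $H$. We thus obtain a continuous equivariant map $r:\Omega\to Gy_0\subset\Omega$. The maps $r_t(y)=(1-t)y+t\,r(y)$, $0\le t\le1$, are equivariant and take values in $\Omega$.

This homotopy is proper. To see this, write $\Omega=GQ$ with $Q$ compact, by Step 3. If $y\in Q$ and $r_t(ay)=a\,r_t(y)$ lies in a given compact subset of $\Omega$, then $a$ lies in a compact subset of $G$, because the action is proper. So $r$ is properly homotopic to the identity of $\Omega\cong\R^n$. It has degree one and is therefore onto. Thus $\Omega=Gy_0$, and $K^*$ and $K$ are homogeneous.
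\end{proof}

\section{Perturbed semidefinite programming problem}

Every homogeneous cone is a linear section of a semidefinite cone \cite{Ch}. So all the cones singled out by Theorem \ref{T2} belong to semidefinite programming. In this section $K$ is the cone of positive semidefinite $n\times n$ matrices, and we write $Z\succeq0$ in place of $z\in K$.

The coefficients of the program given by Theorem \ref{T1} come from a compactness argument. The coefficients of the Hordijk--Kallenberg program, by contrast, are just the data of the MDP. We now construct a limiting SDP of the latter kind.

For an integer $k\ge1$, let $\Lambda_k$ be the set of rational numbers in $[-k,k^2+k]$ with denominator at most $k$. The unknowns are vectors $x^\lambda\in\R^p$, for $\lambda\in\Lambda_k$ with $\lambda\ge0$, and a symmetric matrix $(Y_{\lambda\mu})_{\lambda,\mu\in\Lambda_k}$ made of $n\times n$ blocks. Consider the SDP
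\begin{equation}\label{Lk}
\begin{array}{l}
\max\ \ip{c^{(0)}}{x^0}\\[1mm]
\hbox{s.t. }\ \displaystyle\sum_{h=0}^d\big(E^{(h)}x^{\nu-h}+A^{(h)}Z^{\nu-h}\big)=b^{(\nu)}\qquad\forall\,\nu\le k^2,\\[3mm]
\qquad\displaystyle Z^\nu=\sum_{\lambda+\mu=\nu}Y_{\lambda\mu},\qquad(Y_{\lambda\mu})\succeq0.
\end{array}
\end{equation}
Here $\nu$ is rational, and undefined terms are zero, so only finitely many equations are nontrivial. As in the limiting LP of \cite{AFGS}, the equations match the powers of $\ve$. The differences are that fractional and negative powers occur, and that positivity is imposed through one Gram matrix. With a feasible point of \eqref{Lk} we associate
\begin{equation}\label{arc}
x(\ve)=\sum_\lambda\ve^\lambda x^\lambda,\qquad Z(\ve)=\sum_{\lambda,\mu}\ve^{\lambda+\mu}Y_{\lambda\mu}\succeq0.
\end{equation}

We use effective quantifier elimination \cite[Theorem 14.16]{BPR} in the following form.

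\medskip\noindent{\bf (QE)} {\it Let a set be defined over $\R$ by a formula with a fixed number of quantifier blocks, $s\ge2$ variables in all, and polynomials of degree at most $D\ge2$. Then it is a Boolean combination of sign conditions on polynomials of degree at most $D^{s^{O(1)}}$. If the original coefficients are integers of bit length at most $L$, the new ones are integers of bit length at most $LD^{s^{O(1)}}$.}

\medskip
Suppose that the graph of a function $\varphi(\ve)$ is a Boolean combination of sign conditions on polynomials of degree at most $\Delta$. The graph has no interior, so one of the nonzero polynomials vanishes on it for all small $\ve>0$. The Newton--Puiseux theorem then gives the following.

\medskip\noindent{\bf (NP)} {\it Near $0$, the function $\varphi$ is a convergent Laurent series in $\ve^{1/q}$ for some $q\le\Delta$. Unless the series is zero, its leading exponent lies in $[-\Delta,\Delta]$.}

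\begin{theorem}\label{T3}
There is a number $k_0\le(2d)^{(n+p)^{O(1)}}$, depending only on $n,p,d$, such that the following holds for all data and all $k\ge k_0$. The set of vectors $x^0$ feasible for \eqref{Lk} is exactly $\theta_*$. Every feasible point of \eqref{Lk} satisfies
\begin{equation}\label{close}
\dist(x(\ve),\theta(\ve))<\ve^{k+1}\quad\hbox{for all small }\ve>0.
\end{equation}
In particular, under $(H_0^*)$, problem \eqref{Lk} is a limiting program for \eqref{P}.
\end{theorem}

\begin{proof}
Write $w=(x,V)\in\R^p\times\R^{n\times n}$ and put
$$R(\ve,w)=\|E(\ve)x+A(\ve)(VV^T)-b(\ve)\|^2,\qquad N(\ve)=\{w:R(\ve,w)=0\}.$$
The polynomial $R$ has degree at most $2d+4$, and $\theta(\ve)$ is the projection of $N(\ve)$. We define two auxiliary functions.

First, for $\ve,\eta>0$, let $\psi(\ve,\eta)$ be the least element of
$$\{1\}\cup\{R(\ve,w):\ \|w\|\le1/\eta,\ \dist(w,N(\ve))\ge\eta\},$$
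where the distance to the empty set is $+\infty$. By compactness, $\psi(\ve,\eta)>0$.

Second, given $\bar x\in\theta_*$, consider the set of $w=(x,V)\in N(\ve)$ such that
$$\|x-\bar x\|^2\le\|x'-\bar x\|^2+\ve\qquad\forall(x',V')\in N(\ve).$$
This set is closed, and it is nonempty for small $\ve$. Let $\hat w(\ve)=(\hat x(\ve),\hat V(\ve))$ be its point at which $(\|w\|^2,w)$ is lexicographically least. Then $\hat x(\ve)\to\bar x$.

The graphs of $\psi$ and of each coordinate of $\hat w$ are defined by formulas with a fixed number of quantifier blocks, $O(p+n^2)$ variables and degrees at most $2d+4$. The data and $\bar x$ enter only as coefficients. Let $k_0$ be the resulting degree bound in (QE), and let $k\ge k_0$.

By (NP), each coordinate of $\hat w$ is a convergent series whose exponents are at least $-k$ and have denominators at most $k$. The series for $\hat x$ has no negative exponents, and its constant term is $\bar x$. Discard all terms with exponents above $k^2+k$. This leaves sums $\sum\ve^\lambda x^\lambda$ and $\sum\ve^\lambda V^\lambda$ with exponents in $\Lambda_k$. Put $Y_{\lambda\mu}=V^\lambda(V^\mu)^T$, so that $(Y_{\lambda\mu})\succeq0$.

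The truncation errors are $o(\ve^{k^2+k})$, and $\hat V=O(\ve^{-k})$. Hence the pair \eqref{arc} satisfies
\begin{equation}\label{res}
E(\ve)x(\ve)+A(\ve)Z(\ve)-b(\ve)=o(\ve^{k^2}).
\end{equation}
The left-hand side is a finite sum of powers of $\ve$, so \eqref{res} is equivalent to the equations of \eqref{Lk}. Thus $x^0=\bar x$ is feasible.

Conversely, take any feasible point of \eqref{Lk}, and put $w(\ve)=(x(\ve),Z(\ve)^{1/2})$. Then $\|w(\ve)\|=O(\ve^{-k})$, and $R(\ve,w(\ve))=o(\ve^{2k^2})$ by \eqref{res}. Substitute $\eta=\ve^{k+1}$ into the quantifier-free description of $\psi$. This describes the graph of $\ve\mapsto\psi(\ve,\ve^{k+1})$ by polynomials of degree at most $(k+1)k_0\le2k^2$. By (NP), there is $\kappa>0$ such that, for small $\ve$,
$$\psi(\ve,\ve^{k+1})\ge\kappa\,\ve^{2k^2}>R(\ve,w(\ve)),\qquad\|w(\ve)\|\le\ve^{-k-1}.$$
The definition of $\psi$ now forces $\dist(w(\ve),N(\ve))<\ve^{k+1}$. This proves \eqref{close}, and hence $x^0\in\theta_*$. The last assertion follows from \eqref{val}.
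\end{proof}

For the limit of the optimal values, even $(H_0^*)$ can be dropped.

\begin{corollary}
For every polynomially perturbed SDP, $\lim_{\ve\downarrow0}F^*(\ve)\in[-\infty,\infty]$ is the optimal value of a program of the form \eqref{Lk}. This value is attained whenever it is finite.
\end{corollary}

\begin{proof}
Apply Theorem \ref{T3} to the sets
$$\{t\in\R:\ t+s=\ip{c(\ve)}{x^+-x^-},\ \ x^+-x^-\in\theta(\ve),\ \ s,x^+,x^-\ge0\},$$
treating $s$ and $x^\pm$ as additional diagonal entries of $Z$. Their limit is $\{t\in\R:t\le\lim F^*(\ve)\}$.
\end{proof}

The matrix in \eqref{Lk} has order $O(nk^4)$, so the program has singly exponential size. Exponential values of $k$ are sometimes needed, as the familiar repeated squaring example shows. Let $Z$ have $2\times2$ diagonal blocks $Z^{(1)},\dots,Z^{(m)}$, subject to
$$Z^{(i)}_{11}=1,\qquad\ve Z^{(1)}_{12}=1,\qquad Z^{(i+1)}_{12}=Z^{(i)}_{22}.$$
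This system is feasible for every $\ve>0$. Relation \eqref{res} implies $Z^{(m)}_{22}(\ve)\ge(1-o(1))\ve^{-2^m}$, so \eqref{Lk} is infeasible when $2k<2^m$.

We do not know whether some other explicit limiting SDP has polynomial size. For decision problems, however, polynomial size is enough, even with many time scales. Let the data depend on $\ve_1,\dots,\ve_r$. Call a system \emph{asymptotically feasible} if it is feasible whenever $\ve_1>0$ is small enough, $\ve_2>0$ is small enough given $\ve_1$, and so on.

\begin{theorem}\label{T4}
Consider systems $A(\ve_1,\dots,\ve_r)Z=b(\ve_1,\dots,\ve_r)$, $Z\succeq0$, whose entries are given by arithmetic circuits with operations $+,-,\times$ and rational constants. The number $r$ is part of the input. In polynomial time one can construct an SDP with rational data that is feasible if and only if the given system is asymptotically feasible.
\end{theorem}

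Step 2 of the proof is the circuit simulation of Tarasov and Vyalyi \cite{TV}. Bodirsky, Loho and Skomra \cite{BLS} used doubly exponential constants to reduce stochastic games to semidefinite programming, starting from the special non-archimedean programs of \cite{AGS}. For a general perturbation the large numbers multiply the unknowns, and this is handled in Step 3.

\medskip
\begin{proof}
\emph{Step 1: fixing the parameters.} Write $Z=VV^T$ and introduce a variable for each gate. Feasibility then becomes an existential formula of polynomial length, with integer polynomials of degree at most $3$. By (QE), it is decided by the signs of integer polynomials in $\ve_1,\dots,\ve_r$ whose degrees are less than $2^M$ and whose coefficients have absolute values summing to less than $2^{2^M}$. Here $M$ is a fixed polynomial in the input length.

Order the monomials by the exponent of $\ve_r$, then by that of $\ve_{r-1}$, and so on. The asymptotic sign of a nonzero polynomial is the sign of its lowest term. Now put $\ve_i=2^{-2^{Mi}}$. The monomials become distinct powers of $2^{-2^M}$, in the same order, and the lowest term exceeds the sum of the others in absolute value. So asymptotic feasibility is equivalent to feasibility at this one point. The point is computed from $1/2$ by $Mr$ squarings. Thus every coefficient of the system is now a number $\alpha$ given by a circuit of polynomial size.

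\emph{Step 2: representing $\alpha$.} Write the value of each gate as a difference of two nonnegative numbers, using
$$ab=\tfrac14\big((a+b)^2-(a-b)^2\big),\qquad(u-v)^2=(2u^2+2v^2)-(u+v)^2.$$
Then $\alpha$ is the difference of two terms of a polynomially long sequence in which $\zeta_i=\ell_i(\zeta)$ or $\zeta_i=\ell_i(\zeta)^2$. Each $\ell_i$ is an affine function of $\zeta_1,\dots,\zeta_{i-1}$ with nonnegative rational coefficients.

Relax these equations to $z_i\ge\ell_i(z)$ and $z_i\ge\ell_i(z)^2$, respectively. The result is a strictly feasible semidefinite system. By induction, all its solutions satisfy $z\ge\zeta\ge0$, so $\zeta$ is the only minimizer of $\sum_iz_i$. By strict feasibility, the dual optimum is attained and there is no duality gap. Append the dual constraints and the linear equation that sets the gap to zero. We obtain a nonempty set $T=\{w:M_0+M_1(w)\succeq0\}$, with $M_1$ linear and with rational data of polynomial size, and a linear form $\ell$ that equals $\alpha$ on $T$.

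\emph{Step 3: multiplying by $\alpha$.} We have
$$\{(t,\ell(w)):\ t\ge0,\ tM_0+M_1(w)\succeq0\}=\{(t,\alpha t):t\ge0\}.$$
For $t>0$ this holds because $w/t\in T$. For $t=0$ the vector $w$ is a recession direction of $T$, so $\ell(w)=0$. The difference of two copies of this ray is the line $\{(t,\alpha t):t\in\R\}$. Now replace each product $\alpha Z_{ij}$ in the system by a new variable $v$, and require $(Z_{ij},v)$ to lie on the corresponding line. Treat each right-hand side $\alpha$ in the same way, using the pair $(1,v)$.
\end{proof}

For example, $\lim F^*(\ve)\ge\beta$ holds exactly when the constraints of \eqref{P} with $\ve=\ve_2$, together with $\ip{c(\ve_2)}{x}\ge\beta-\ve_1$, are asymptotically feasible. So, for rational data, comparing the limit value exactly with a rational number reduces to one ordinary semidefinite feasibility problem.

\section{Application to Markov Decision Processes}

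Consider an MDP with states $1,\dots,N$, initial distribution $\gamma$, and a compact convex action set $\A(i)$ in each state $i$. A finite action set corresponds to a simplex. The transition probabilities $P_{ij}(\ve;a)$, the rewards $r_i(\ve;a)$ and the cost vectors $D_i(\ve;a)$ are affine in $a$ and polynomial in $\ve$. The discount factor is $\alpha=1/(1+\rho)$, where the interest rate $\rho=\rho(\ve)$ is a polynomial that is positive for small $\ve>0$. All degrees are at most $d$.

The normalized discounted frequencies of a policy are
$$x_i=(\mu_i,w_i)=(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb E\big[\mathbf 1_{\{i_t=i\}}(1,a_t)\big]\in\C(\A(i)).$$
An affine function of $a$ extends to a linear function of $x_i$, for which we keep the same symbol. Maximizing the discounted reward while keeping the discounted costs nonpositive amounts to the problem
\begin{equation}\label{MDP}
\begin{array}{l}
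\max\ \sum_ir_i(\ve;x_i)\\[1mm]
\hbox{s.t. }\ (1+\rho)\mu_j-\sum_iP_{ij}(\ve;x_i)=\rho\gamma_j\quad\forall j,\\[1mm]
\qquad\sum_iD_i(\ve;x_i)\le0,\qquad x_i\in\C(\A(i))\quad\forall i.
\end{array}
\end{equation}
Indeed, the frequencies of every policy satisfy the balance equations. Conversely, given a solution, use the action $w_i/\mu_i$ in state $i$, and any action if $\mu_i=0$. If $P$ is the resulting transition matrix, then $(1+\rho)I-P$ is invertible, so this stationary policy has the frequencies $x$.

If $\A(i)$ is $K_i$-representable, homogenizing its equations represents $\C(\A(i))$ over $K_i\times\R_+$. No extra points appear at $\mu_i=0$, because $\A(i)$ is bounded. Thus \eqref{MDP} is a problem of the form \eqref{P}. The discounted MDP of \cite{AFGS} is the case of finite action sets, unperturbed data, no costs and $\rho=\ve$.

\begin{theorem}\label{T5}
Let the action sets be representable over products of half-lines, Lorentz cones, semidefinite cones and exponential cones, and let \eqref{MDP} be feasible for small $\ve>0$. Then its optimal value converges, and it has a limiting program over the cones described in Corollary \ref{standard}.

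If no exponential cones occur and $k\ge\max\{k_0,d\}$, then \eqref{Lk} is a limiting program. Each of its optimal solutions determines stationary policies whose rewards tend to the limit value and which violate the cost constraints by $O(\ve^{k+1-d})$.
\end{theorem}

\begin{proof}
The balance equations give $\sum_j\mu_j=1$. So the sets $\theta(\ve)$ are compact and uniformly bounded, and $(H_0^*)$ holds. The statements about limiting programs follow from \eqref{val}, Corollary \ref{standard} and Theorem \ref{T3}.

Given an optimal solution of \eqref{Lk}, let $\bar x_i=(\bar\mu_i,\bar w_i)$ be the point of $\C(\A(i))$ nearest to $x_i(\ve)$. In state $i$ use the action $\bar w_i/\bar\mu_i$, or any action if $\bar\mu_i=0$. By \eqref{close}, $\bar x$ is within $O(\ve^{k+1})$ of both $x(\ve)$ and $\theta(\ve)$. Hence the transition matrix $P$ of this policy satisfies
$$\bar\mu\big((1+\rho)I-P\big)=\rho\gamma+O(\ve^{k+1}).$$
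The inverse of $(1+\rho)I-P$ is nonnegative, with row sums $1/\rho=O(\ve^{-d})$. So the true frequencies of the policy differ from $\bar x$ by $O(\ve^{k+1-d})$. They therefore tend to $x^0$ and satisfy the cost constraints up to that error.
\end{proof}

Fractional powers are needed here even when only the discount factor varies. The following example is of a type going back to Bather \cite{Ba}. In the initial state the actions are the pairs $(s,u)$ with $s^2\le u\le s$. The process moves to a good absorbing state with probability $s/2$, moves to a bad absorbing state with probability $u/2$, and otherwise stays. For $\rho=\ve$ the frequency of the good state is $s/(2\ve+s+u)$. It tends to $1$ for $s=\sqrt\ve$ and $u=\ve$, and it can tend to $1$ only if $\ve/s\to0$ and $s\to0$. So no feasible expansion in integer powers of $\ve$ has this limit.

Finally, let the data of \eqref{P} depend polynomially on $r$ positive parameters that tend to zero independently. Assume that the sets $\theta(\ve)$ are nonempty and uniformly bounded, and let $\theta^+$ be the convex hull of their cluster points. Then $\theta^+$ is compact, and
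\begin{equation}\label{upper}
\limsup_{\ve\to0}\ \sup_{x\in\theta(\ve)}\ip cx=\max_{x\in\theta^+}\ip cx\qquad\forall c\in\R^p.
\end{equation}
We say that a \emph{limiting SDP exists} if one semidefinite-representable set has these suprema for all $c$. The closure of such a set is $\theta^+$. By Theorem \ref{T2}, applied to a constant sequence, a limiting SDP therefore exists exactly when $\theta^+$ is semidefinite-representable.

We use two theorems of Scheiderer. First, the closed convex hull of a semialgebraic set of dimension at most one is semidefinite-representable \cite{S1}. Second, let $S\subset\R^2$ be semialgebraic with interior points, and let $v$ be the vector of all nonconstant monomials of degree at most $6$. Then the closed convex hull of $v(S)$ is not semidefinite-representable \cite{S2}.

\begin{proposition}
Under the above assumptions, every perturbed SDP with $r$ parameters has a limiting SDP if and only if $r=1$. Every perturbed linear program with $r$ parameters has a limiting SDP if and only if $r\le2$. The counterexamples can be taken of the form \eqref{MDP}.
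\end{proposition}

\begin{proof}
The case $r=1$ is Theorem \ref{T3}. For a linear program with $r=2$, consider the pairs $(\ve,x)$ in which $x$ is a vertex of the polytope $\theta(\ve)$. They form a semialgebraic set $\Sigma$ of dimension at most $2$. The cluster points of vertices at $\ve=0$ lie in $(\cl\Sigma)\setminus\Sigma$, which has dimension at most $1$. Their convex hull is $\theta^+$, so the first theorem of Scheiderer applies.

For $r=3$, take an uncontrolled chain whose states are the words of length at most $6$ in the letters $1,2,3$. It starts at the empty word, and the words of length $6$ are absorbing. In any other state it appends the letter $l$ with probability $\ve_l$, and otherwise stays. Put $\sigma=\ve_1+\ve_2+\ve_3$ and $\rho=\sigma^2$. Problem \eqref{MDP} is then a linear program. The frequency of the word $l_1\dots l_6$ is
$$\ve_{l_1}\cdots\ve_{l_6}/(\sigma+\rho)^6,$$
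and the frequencies of the shorter words tend to $0$. So the cluster points are the vectors $(s_{l_1}\cdots s_{l_6})$ with $s\ge0$ and $s_1+s_2+s_3=1$. Their coordinates span all polynomials of degree at most $6$ in $(s_1,s_2)$. Hence a linear image of $\theta^+$ is the convex hull of $v(S)$ for a triangle $S$, and $\theta^+$ is not semidefinite-representable.

For an SDP with $r=2$, take seven copies, numbered $0,\dots,6$, of the analogous chain with two letters. Add an initial state whose action set is the convex hull of $\{(s,s^2,\dots,s^6):0\le s\le1\}$. This set is defined by the classical Hankel matrix inequalities. The action $(s,\dots,s^6)$ leads to the empty word of copy $l$ with probability $\binom6ls^l(1-s)^{6-l}$, which is an affine function of the action. Now a linear image of $\theta^+$ is the convex hull of the vectors $(s^at^b)_{0\le a,b\le6}$ with $(s,t)\in[0,1]^2$, where $t$ is the limit of $\ve_1/(\ve_1+\ve_2)$. This set projects onto the convex hull of $v([0,1]^2)$, so again $\theta^+$ is not semidefinite-representable. Unused parameters may be added to either example.
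\end{proof}

\end{document}
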